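# Approximating the t-SNE Optimum in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of the t-SNE loss. This non-convex objective underlies one of the most widely used methods for visualizing data, and in practice it is optimized by local search. Existing theory shows that the search recovers well-separated clusters, but does not compare the loss of its output with the best possible loss. Approximation schemes are known for simpler objectives, such as those of multidimensional scaling.

We give an additive approximation scheme for t-SNE on data of low intrinsic dimension. If the input metric has bounded doubling dimension and bounded mean expansion, an embedding of loss $\mathrm{OPT}+\epsilon$ can be found in time $O_\epsilon(n\log n)$, at *every* perplexity and with no cluster assumption. This covers samples from any doubling measure. Bounded doubling dimension and polynomial spread suffice for quasi-polynomial time. We also handle arbitrary point sets in fixed dimension with a fixed number of neighbors, and arbitrary dense affinities.

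The proof adapts the regularity method that Jain, Koehler and Mossel used for dense Ising models. Although t-SNE affinities are usually sparse, we show that the loss separates into dense problems which interact through a single scalar.

## 1 Introduction

The t-SNE method of van der Maaten and Hinton [21] converts $n$ data points into a probability distribution $P$ on pairs. It then seeks points in the plane whose Cauchy similarities, normalized by their partition function, are close to $P$ in KL divergence. The best-known guarantees, due to Linderman and Steinerberger [15], Arora, Hu and Kothari [2], and Cai and Ma [5], analyze the gradient iteration on clustered inputs. Other works study minimizers and their large-sample behavior [3, 18, 19]. None of them gives an algorithm whose loss is close to optimal.

A second line of work treats dimension reduction as a problem in approximation algorithms. Demaine, Hesterberg, Koehler, Lynch and Urschel [7] pointed to the lack of general guarantees for t-SNE. Partly because its objective is so complicated, they turned to multidimensional scaling, which they reduced to a dense constraint satisfaction problem when the aspect ratio is bounded. Bakshi et al. [4] and Anderson, Bakshi and Hopkins [1] obtained further algorithms for multidimensional scaling. This leaves the question of whether the t-SNE loss itself can be efficiently minimized on the low-dimensional data for which it was designed. Informally, our answer is:

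**Theorem 1.1.** *For data of bounded intrinsic dimension and any perplexity, the t-SNE loss can be minimized to additive error $\epsilon$ in time $O(n\log n)$. The constant depends only on $\epsilon$ and the dimension parameters.*

To our knowledge, this is the first approximation scheme for t-SNE. For scale, placing all points at one location has loss $\log(n/K)+O(1)$ at perplexity $K$. The theorem has some limitations.

- The constant is very large. The result concerns the complexity of the problem and is not a practical substitute for gradient descent.
- The error is additive, and the running time needs an assumption on the data. Both restrictions are necessary (Section 2.4).
- Our embedding consists of groups of $O(K)$ points arranged along a line. In particular, a nearly optimal loss does not certify that a plot shows the global shape of the data.

Our starting point is the work of Jain, Koehler and Mossel [12] on partition functions. They use the weak regularity lemma of Frieze and Kannan [8] to express a dense energy through a bounded number of statistics. They then enumerate the statistics and solve a convex program for each guess. To use this idea for t-SNE, we must deal with sparse interactions, an unbounded state space, and a normalization that couples all pairs.

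## 2 Overview of results

### 2.1 Notation and definitions

The target dimension $s\ge1$ is fixed, and constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on it. We assume $n\ge2$ and $0<\epsilon\le1/4$. For $u\in\mathbb R^s$, let
$$a(u)=\log(1+|u|^2),\qquad w(u)=\frac1{1+|u|^2}.$$
Both functions are nonnegative and $1$-Lipschitz.

**Definition 2.1.** An *affinity matrix* is a row-stochastic $n\times n$ matrix $p$ with zero diagonal. The *t-SNE loss* of $y\in(\mathbb R^s)^n$ is
$$\mathcal L(y)=\sum_{i\ne j}P_{ij}\log\frac{P_{ij}}{Q_{ij}},\qquad P_{ij}=\frac{p_{ij}+p_{ji}}{2n},\qquad Q_{ij}=\frac{w(y_i-y_j)}{\sum_{l\ne l'}w(y_l-y_{l'})}.$$
We write $\mathrm{OPT}=\inf_y\mathcal L(y)$.

**Definition 2.2.** Let $d$ be a metric on $[n]$, and let $\mathcal N_i$ consist of the $k$ nearest neighbors of $i$, with ties broken arbitrarily. *Gaussian affinities* are given by $p_{ij}\propto\exp(-b_i\,d(i,j)^2)$ for $j\in\mathcal N_i$ and $p_{ij}=0$ otherwise, where $b_i\ge0$. They have *perplexity* $K$ if, for every $i$,
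$$K_i:=\exp\Big(-\sum_jp_{ij}\log p_{ij}\Big)\in[K/2,K].$$

The original method [21] has $k=n-1$, and the usual implementations [20] have $k=\lfloor3K\rfloor$. Both aim for $K_i=K$, so the interval allows for inexact calibration.

**Definition 2.3.** A metric has *doubling dimension* at most $m$, for an integer $m\geq1$, if every bounded subset can be partitioned into at most $2^m$ sets of at most half its diameter. Writing $B(i,r)$ for closed balls, the *expansion at $i$* is
$$D_i=\max_{r>0}\frac{|B(i,2r)|}{|B(i,r)|}.$$
The *mean expansion* is $\frac1n\sum_iD_i$.

The expansion rate of Karger and Ruhl [13] is essentially $\max_iD_i$. We only need the mean.

**Definition 2.4.** Let $0<\Delta\le1$ and $1\le K\le2n$. An affinity matrix is *$\Delta$-dense at scale $K$* if $\frac1n\sum_{i,j}p_{ij}^{3/2}\le(\Delta K)^{-1/2}$.

For example, this holds if every entry is at most $1/(\Delta K)$.

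The affinities are part of the input, and we can probe $d(i,j)$ or $p_{ij}$ in unit time. Arithmetic, elementary functions and uniform random numbers also have unit cost. Each algorithm is given the parameters in its hypotheses.

### 2.2 Main results

**Theorem 2.5.** *Let $d$ have doubling dimension at most $m$ and mean expansion at most $D$. Let $p$ be Gaussian affinities for $d$, with any number of neighbors $k$ and any perplexity $K$. There is a randomized algorithm which returns $y$ with $\mathbb E\,\mathcal L(y)\le\mathrm{OPT}+\epsilon$ in expected time*
$$2^{O(m)}\,n\log n+2^{(2^mD/\epsilon)^{O(m)}}\,n .$$

In Euclidean space, we can drop the expansion hypothesis and allow arbitrary weights on the neighbor graph.

**Theorem 2.6.** *Let the data be any $n$ distinct points of $\mathbb R^m$. Suppose that row $i$ of $p$ is supported on $\mathcal N_i$ and that $p$ is $\Delta$-dense at scale $k$. Then the same guarantee holds in expected time*
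$$2^{O(m)}\,n\log n+2^{(2^m/\Delta\epsilon)^{O(m)}}\,n .$$

One can always take $\Delta=1/k$ here, so for fixed $k$ there is no assumption on the weights. For uniform weights, $\Delta=1$ for every $k$.

For dense affinities, no geometry is needed.

**Theorem 2.7.** *If $p$ is $\Delta$-dense at scale $n$, the same guarantee holds in expected time $2^{\mathrm{poly}(1/\Delta\epsilon)}\,n$.*

**Remark 2.8.** Since $\mathcal L(y)\ge\mathrm{OPT}$, running any of these algorithms with $\epsilon/100$ gives error at most $\epsilon$ with probability at least $0.99$.

### 2.3 Embedding data of low intrinsic dimension

Mean expansion is small in two standard settings. The *spread* of a finite metric is the ratio of its largest to its smallest nonzero distance. A probability measure $\mu$ is *$c$-doubling*, for $c\ge2$, if $\mu(B(x,2r))\le c\,\mu(B(x,r))$ for all $r>0$ and all $x$ in its support. One example is a density bounded above and away from zero on a compact smooth submanifold.

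**Theorem 2.9.** *For Gaussian affinities with any $k$ and $K$, expected loss at most $\mathrm{OPT}+\epsilon$ can be achieved in the following expected times.*

1. *$2^{(2^m\log(2\Phi)/\epsilon)^{O(m)}}n\log n$, for every metric of doubling dimension $m$ and spread $\Phi$.*
2. *$O_{c,\epsilon}(n\log n)$, with probability at least $0.99$ over $n$ independent samples from a nonatomic $c$-doubling measure.*

*Proof.* In each case we bound the mean expansion and apply Theorem 2.5.

(1) Fix $t>0$. Any ball $B(j,4t)$ splits into at most $8^m$ sets of diameter at most $t$. On each such set, the sum of $1/|B(i,t)|$ is at most $1$. Hence
$$\sum_i\frac{|B(i,4t)|}{|B(i,t)|}=\sum_j\sum_{i\in B(j,4t)}\frac1{|B(i,t)|}\le8^mn .$$
The ratio defining $D_i$ equals $1$ unless $d_{\min}/2\le r<d_{\max}$. This range is covered by at most $2+\log_2\Phi$ intervals $[t,2t)$. On each interval the ratio is at most $|B(i,4t)|/|B(i,t)|$. So the mean expansion is at most $8^m(2+\log_2\Phi)$.

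(2) The support of a $c$-doubling measure has doubling dimension $O(\log c)$, by the usual packing argument [11]. By Markov's inequality, it remains to show $\mathbb ED_i=O(c)$.

Condition on the $i$th sample $x_i$ and put $\nu=n-1$. By the quantile transform, we may write $|B(i,r)|=1+N(\mu(B(x_i,r)))$, where $N(t)$ counts how many of $\nu$ independent uniform variables on $[0,1]$ are at most $t$. Thus $D_i\le cXY$, where
$$X=\sup_{t\in[0,1]}\frac{1+N(t)}{1+\nu t},\qquad Y=\sup_{t\in[0,1]}\frac{1+\nu t}{1+N(t)}.$$
For $j\ge0$ let $N_j=N(\min\{1,2^j/\nu\})$. Its mean and variance are at most $2^j$.

Taking the least $j$ with $\nu t\le2^j$ gives $X\le4+\sup_j2^{1-j}|N_j-\mathbb EN_j|$. Therefore $\mathbb EX^2\le32+8\sum_j2^{-j}$.

The ratio in $Y$ is at most $2$ when $\nu t<1$. When $2^j\le\nu t<2^{j+1}$, it is at most $3\cdot2^j/(1+N_j)$, and $\Pr[N_j<2^{j-1}]\le e^{-2^j/8}$ by the Chernoff bound. Therefore $\mathbb EY^2\le36+9\sum_j4^je^{-2^j/8}$. Cauchy–Schwarz finishes the proof. ∎

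### 2.4 Tightness of the results

No multiplicative guarantee is possible, even on the line. Take two far-apart pairs of points and $k=1$. Collapsing each pair and moving the two pairs apart shows that $\mathrm{OPT}=0$. However, every embedding has positive loss, because $Q$ has full support.

Without any hypothesis on the data, nearly linear time gives almost no improvement on the trivial embedding.

**Theorem 2.10.** *Let $n$ be even and $t\ge n$. For every randomized algorithm making at most $t$ probes, there is an instance with Gaussian affinities and $\mathrm{OPT}=0$ on which its expected loss is at least $\log(n^2/t)-4$.*

*Proof.* Choose a uniformly random perfect matching $\mathcal M$. Give matched pairs distance $1$ and other pairs distance $2$, and take $k=K=1$. As above, $\mathrm{OPT}=0$. By averaging, it suffices to consider deterministic algorithms that never probe the same unordered pair twice.

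A probe reveals only whether a pair is matched, and at most $n/2$ answers are positive. So the algorithm has at most $\sum_{j\le n/2}\binom tj\le(2et/n)^{n/2}$ possible outputs.

For a fixed output $y$, the numbers $nQ_{ij}$ sum to $n/2$ over unordered pairs. Hence
$$\sum_{\mathcal M}e^{-\frac n2\mathcal L_{\mathcal M}(y)}=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}nQ_{ij}\le\frac{(n/2)^{n/2}}{(n/2)!}\le e^{n/2}.$$
There are $(n-1)!!\ge(n/e)^{n/2}$ matchings. The algorithm's loss therefore satisfies $\mathbb E\,e^{-n\mathcal L/2}\le(2e^3t/n^2)^{n/2}$, and Jensen's inequality gives the claim. ∎

We do not determine the optimal dependence on $\epsilon$, or whether Theorem 2.9(1) can be improved to polynomial time.

### 2.5 Outline of the techniques

The loss is an attraction term plus the logarithm of a partition function. We first replace the logarithm by a linear term with multiplier $\lambda$. Such reformulations are familiar in neighbor embedding [6, 22]. The difficulty is that minimizing sequences may expand without bound, which sends $\lambda$ to infinity. Lemma 4.1 shows that density lets us keep $\lambda$ bounded.

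Next we recursively split the data into pieces of size $O(K)$, in the spirit of Lipton and Tarjan [16]. The pieces are not independent: repulsion acts between all pairs, and pulling pieces apart stretches the edges that were cut. The heavy tail of the kernel resolves this. Polynomially large gaps make the repulsion negligible, while each stretched edge pays only a logarithm (Lemma 4.2).

Each piece is now a dense model. A random folding of space confines it to a bounded box without increasing attraction (Lemma 5.1). The method of [12] then applies, with grid points in place of spins (Lemma 5.2). Finally, Section 6 derives both density and good separators from the perplexity calibration.

## 3 Preliminaries

For a matrix $W$, let $\|W\|_\square=\max_{U,V}|\sum_{i\in U,j\in V}W_{ij}|$. We use the algorithmic weak regularity lemma in the following form. The factor $N$ in the running time pays for listing the sets, which [8] describes implicitly.

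**Theorem 3.1** (Frieze and Kannan [8]). *Given $E\in[0,1]^{N\times N}$ and $\delta\in(0,1)$, one can compute in time $2^{\mathrm{poly}(1/\delta)}N$ sets $U_t,V_t$ and coefficients $|c_t|\le6$, for $t\le r=O(\delta^{-2})$, such that with probability at least $1-\delta$,*
$$\Big\|E-\sum_{t=1}^rc_t\mathbf 1_{U_t}\mathbf 1_{V_t}^{T}\Big\|_\square\le\delta N^2 .$$

Geometry enters our algorithm through the following property.

**Definition 3.2.** Let $0<\alpha,\beta\le1/2$ and $\kappa\ge1$. We call $p$ *$(\alpha,\beta,\kappa)$-splittable at scale $K$* if there are numbers $\kappa_i\ge0$ with mean at most $\kappa$ and a randomized procedure as follows. Given $S\subseteq[n]$ with $|S|>K/\beta$, the procedure takes expected time $O(|S|/\beta)$ and splits $S$ into two parts of size at least $\beta|S|$, with
$$\mathbb E\,\mathrm{cut}(S)\le(K/|S|)^\alpha\sum_{i\in S}\kappa_i .$$
Here $\mathrm{cut}(S)$ is the sum of $p_{ij}$ over ordered pairs in $S$ that lie in different parts.

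All three main theorems follow from the next statement.

**Theorem 3.3.** *Suppose $p$ is $\Delta$-dense and $(\alpha,\beta,\kappa)$-splittable at scale $K$. Let $\Gamma=\kappa/(\alpha\beta\Delta\epsilon)$. One can find $y$ with $\mathbb E\,\mathcal L(y)\le\mathrm{OPT}+15\epsilon$ in expected time $O(\beta^{-2}n\log n)+2^{\Gamma^{O(1/\alpha)}}n$.*

Sections 4 and 5 assume these hypotheses and use the parameters
$$L=\Gamma^{C/\alpha},\qquad\lambda_+=\frac{27}{\Delta\epsilon^3},\qquad\xi=\frac{\epsilon\beta}{\lambda_+L},\qquad T=12s\,\xi^{-3/2}.$$
Here $C\ge1$ is a large constant depending only on $s$. Note that $\Gamma\ge16$ and $L\ge1/\beta$, and that $\lambda_+$, $1/\xi$ and $T$ are at most $\mathrm{poly}(L)$.

## 4 Reducing to dense pieces using separators

Define
$$A(y)=\frac1n\sum_{i,j}p_{ij}\,a(y_i-y_j),\qquad R(y)=\frac1{nK}\sum_{i\ne j}w(y_i-y_j),\qquad F=A+\log R .$$
The difference $\mathcal L-F=\log(nK)+\sum P_{ij}\log P_{ij}$ does not depend on $y$. It therefore suffices to minimize $F$, whose infimum $F^*$ is finite. For every $\lambda>0$,
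$$F(y)\le A(y)+\lambda R(y)-1-\log\lambda. \tag{1}$$
The two sides differ by at most $\epsilon$ when $\lambda R(y)\in[1,1+\epsilon]$.

We first show that the partition function need not be small.

**Lemma 4.1.** *For every $y$ there is $z$ with $R(z)\ge1/\lambda_+$ and $F(z)\le F(y)+\epsilon$.*

*Proof.* Put $\eta=1/\lambda_+$, and assume $R(y)<\eta$, since otherwise $z=y$ works. As $t\to\infty$, we have $R(y/t)\to(n-1)/K\ge1/4>\eta$. So there is $t>1$ such that $z=y/t$ has $R(z)=\eta$. For $i\ne j$ let
$$h_{ij}=t^2w(y_i-y_j)=\frac1{t^{-2}+|z_i-z_j|^2}\ge w(z_i-z_j).$$
Then $\rho:=\frac1{nK}\sum_{i\ne j}h_{ij}=t^2R(y)$ is at least $\eta$. Also,
$$a(z_i-z_j)\le\log(1+1/h_{ij})=a(y_i-y_j)-2\log t+\log(1+h_{ij}).$$
By Hölder's inequality and density,
$$\frac1n\sum p_{ij}h_{ij}^{1/3}\le\Big(\frac1n\sum p_{ij}^{3/2}\Big)^{2/3}(K\rho)^{1/3}\le(\rho/\Delta)^{1/3}.$$
Using $1+h\le(1+h^{1/3})^3$ and Jensen's inequality, we get
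$$A(z)\le A(y)-2\log t+3\log\big(1+(\rho/\Delta)^{1/3}\big).$$
Since $\log R(z)=\log R(y)+2\log t+\log(\eta/\rho)$, it follows that
$$F(z)-F(y)\le3\log\big((\eta/\rho)^{1/3}+(\eta/\Delta)^{1/3}\big)\le3(\eta/\Delta)^{1/3}=\epsilon .\qquad∎$$

Starting from $[n]$, split every set of size greater than $LK$ by the procedure of Definition 3.2, using fresh randomness each time. This gives a binary tree whose leaves form a partition $\mathcal P$. For a leaf $S$, define
$$G_{S,\lambda}(y)=\sum_{i,j\in S}p_{ij}\,a(y_i-y_j)+\frac\lambda K\sum_{i\ne j\in S}w(y_i-y_j),\qquad G^*_{S,\lambda}=\inf_yG_{S,\lambda}(y).$$

Suppose that each leaf $S$ has an embedding $y^S$ in the box $[0,T]^s$. We *glue* these embeddings from the leaves upward. At an internal node $S$, put $u_S=|S|/(LK)>1$. Translate the boxes of its two children along the first axis so that they lie side by side with a gap of $Tu_S$. The box of $S$ is their convex hull.

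**Lemma 4.2.** *There is a random variable $X\ge0$, depending only on the tree and with $\mathbb EX\le2\epsilon$, such that for all $0<\lambda\le\lambda_+$ and all leaf embeddings in $[0,T]^s$, the glued embedding satisfies*
$$A(y)+\lambda R(y)\le\frac1n\sum_{S\in\mathcal P}G_{S,\lambda}(y^S)+X .$$

*Proof.* We must bound the contribution of pairs separated at internal nodes. A child has at most a $1-\beta$ fraction of its parent's points. Thus, for each $i$ and each $0<\theta\le1$,
$$\sum_{\text{internal }S\ni i}u_S^{-\theta}\le\frac1{1-(1-\beta)^\theta}\le\frac1{\theta\beta}. \tag{2}$$

Pairs separated at $S$ are at distance at least $Tu_S$. By (2), the total contribution of separated pairs to $\lambda R$ is at most
$$\frac{\lambda_+}{nK}\sum_S\frac{|S|^2}{T^2u_S^2}=\frac{\lambda_+L}{nT^2}\sum_S\frac{|S|}{u_S}\le\frac{\lambda_+L}{\beta T^2}\le\epsilon .$$

Each leaf below an internal node $S$ has at least $\beta LK$ points. So there are at most $u_S/\beta$ such leaves and fewer gaps, each of length at most $Tu_S$. All sides of the box of $S$ are therefore at most $2Tu_S^2/\beta$. With $a_0=\log(5sT^2/\beta^2)$, every pair in $S$ satisfies
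$$a(y_i-y_j)\le a_0+4\log u_S\le(a_0+8/\alpha)\,u_S^{\alpha/2}.$$
We may thus take
$$X=\epsilon+\frac{a_0+8/\alpha}n\sum_{\text{internal }S}u_S^{\alpha/2}\,\mathrm{cut}(S).$$
Conditionally on $S$ being an internal node, $\mathbb E\,\mathrm{cut}(S)\le(Lu_S)^{-\alpha}\sum_{i\in S}\kappa_i$. Using (2) with $\theta=\alpha/2$, and $a_0=O(\log L)$, we obtain
$$\mathbb EX-\epsilon\le\frac{2\kappa(a_0+8/\alpha)}{\alpha\beta L^\alpha}\le\epsilon\cdot O\big(C\,\Gamma^{2-C}\log\Gamma\big).$$
This is at most $\epsilon$ once $C$ is large enough. ∎

Let $\Lambda$ be the set of numbers $\lambda_+(1+\epsilon)^{-j}$, for integers $j\ge0$, that are at least $1/(3L)$. Its size is at most $\mathrm{poly}(L)$. The next lemma shows that these multipliers suffice.

**Lemma 4.3.** *There is $\lambda^*\in\Lambda$ such that, for every outcome of the tree,*
$$\frac1n\sum_{S\in\mathcal P}G^*_{S,\lambda^*}-1-\log\lambda^*\le F^*+3\epsilon .$$

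*Proof.* We first bound $F^*$. Take a tree with $X\le2\epsilon$, collapse each leaf to a point, and glue. Each leaf has $G_{S,1/L}\le|S|$. By Lemma 4.2 and (1) with $\lambda=1/L$, we get $F^*\le\log L+2\epsilon$.

By Lemma 4.1, there is $z$ with $F(z)\le F^*+2\epsilon$ and $R(z)\ge1/\lambda_+$. Since $A\ge0$, we also have $R(z)\le e^{F(z)}\le3L$. Hence some $\lambda^*\in\Lambda$ has $\lambda^*R(z)\in[1,1+\epsilon]$. For this multiplier,
$$A(z)+\lambda^*R(z)-1-\log\lambda^*\le F^*+3\epsilon .$$
Dropping the nonnegative terms between different leaves proves the claim. ∎

## 5 Solving the pieces using weak regularity and linear programming

We begin by making the state space finite. Let
$$\mathcal X=(\xi/\sqrt s)\,\mathbb Z^s\cap[0,T]^s,\qquad q=|\mathcal X|\le\mathrm{poly}(L).$$

**Lemma 5.1.** *If $|S|\le LK$ and $0<\lambda\le\lambda_+$, then $\min_{y\in\mathcal X^S}G_{S,\lambda}(y)\le G^*_{S,\lambda}+4\epsilon|S|$.*

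*Proof.* Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Choose $\omega\in[1/(2T),1/T]$ and $\theta\in[0,1]$ independently and uniformly, and set $\phi(x)=\langle\omega x+\theta\rangle/\omega$. This map is $1$-Lipschitz, takes values in $[0,T]$, and satisfies
$$|\phi(x)-\phi(x')|=\omega^{-1}\min\big\{\langle\omega(x-x')\rangle,\ \langle\omega(x+x')+2\theta\rangle\big\}.$$
Put $h=\xi^{-1/2}$. We claim that
$$\Pr\big[\,|\phi(x)-\phi(x')|<\min\{|x-x'|,h\}\,\big]\le12h/T=\xi/s. \tag{3}$$
The term $\langle\omega(x+x')+2\theta\rangle$ is below $\omega h$ with probability at most $2h/T$. If $|x-x'|\le T/2$, the term $\langle\omega(x-x')\rangle$ equals $\omega|x-x'|$. Otherwise, $\omega|x-x'|$ is uniform on an interval of length $\ell>1/4$. In that case this term is below $\omega h\le h/T$ with probability at most $(1+1/\ell)\,2h/T\le10h/T$. This proves (3).

Apply $\phi$ to every coordinate of an arbitrary embedding of $S$. No attraction term increases. By (3), with probability at least $1-\xi$, a given pair either keeps its distance or ends at distance at least $h$. So the expected value of $w$ for that pair grows by at most $2\xi$.

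Now round all coordinates down to the grid. Each distance changes by at most $\xi$. Over both steps, the expected increase of $G_{S,\lambda}$ is at most
$$\xi|S|+3\xi\lambda|S|^2/K\le4\epsilon|S|.\qquad∎$$

On $\mathcal X^S$, every value of $a$ is at most $a_+:=\log(1+sT^2)$. Consequently $0\le G_{S,\lambda}\le G_+|S|$, where $G_+:=a_++\lambda_+L$.

To apply regularity, we truncate the affinities. Let
$$M=\frac{a_+^2}{\Delta\epsilon^2},\qquad\bar p_{ij}=\min\{p_{ij},M/K\},\qquad\tau_S=a_+\sum_{i,j\in S}(p_{ij}-\bar p_{ij}).$$
Density gives
$$\sum_{S\in\mathcal P}\tau_S\le a_+(K/M)^{1/2}\sum_{i,j}p_{ij}^{3/2}\le\epsilon n. \tag{4}$$

The next lemma follows the enumeration scheme of [8, 12].

**Lemma 5.2.** *Let $S$ be a leaf of size $N$. In expected time $2^{\mathrm{poly}(L)}N$ one can compute, for every $\lambda\in\Lambda$, an embedding $y^{S,\lambda}\in\mathcal X^S$ and a number $g_{S,\lambda}\in[0,G_+N]$. With probability at least $1-\epsilon/G_+$, all of them satisfy*
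$$g_{S,\lambda}\le G^*_{S,\lambda}+6\epsilon N,\qquad G_{S,\lambda}(y^{S,\lambda})\le g_{S,\lambda}+\epsilon N+\tau_S. \tag{5}$$

*Proof.* Let $\bar G_\lambda$ be $G_{S,\lambda}$ with $\bar p$ in place of $p$. On $\mathcal X^S$, we have $\bar G_\lambda\le G_{S,\lambda}\le\bar G_\lambda+\tau_S$.

Apply Theorem 3.1 to the matrix $(K\bar p_{ij}/M)_{i,j\in S}$ with $\delta=\epsilon/(LMq^2G_+)$. Let $\mathcal U=\{S,U_1,V_1,\dots,U_r,V_r\}$. The *profile* $x(y)$ of $y\in\mathcal X^S$ consists of the numbers
$$x_U(\sigma)=\frac{|\{i\in U:y_i=\sigma\}|}N,\qquad U\in\mathcal U,\ \sigma\in\mathcal X .$$
Define
$$\widehat G_\lambda(x)=\frac{N^2}K\sum_{\sigma,\sigma'}\Big(M\,a(\sigma-\sigma')\sum_tc_t\,x_{U_t}(\sigma)x_{V_t}(\sigma')+\lambda\,w(\sigma-\sigma')\,x_S(\sigma)x_S(\sigma')\Big)-\frac{\lambda N}K .$$
The last term removes the diagonal, so the repulsion is represented exactly.

If the decomposition succeeds, apply its cut norm bound to each of the $q^2$ rectangles $y^{-1}(\sigma)\times y^{-1}(\sigma')$. Since $N\le LK$, every $y\in\mathcal X^S$ satisfies
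$$|\bar G_\lambda(y)-\widehat G_\lambda(x(y))|\le(M/K)\,q^2a_+\delta N^2\le\epsilon N. \tag{6}$$
Moreover, two profiles with $\|x-x'\|_\infty\le3\gamma$ satisfy
$$|\widehat G_\lambda(x)-\widehat G_\lambda(x')|\le6\gamma NLq^2(6Mra_++\lambda_+)\le\epsilon N, \tag{7}$$
where we choose $1/\gamma$ to be a sufficiently large integer of size $\mathrm{poly}(L)$.

We now build a list of embeddings whose profiles approximate every profile to within $3\gamma$. If $N<(2r+1)q/\gamma^2$, list all of $\mathcal X^S$.

Otherwise, pass to the common refinement of $\mathcal U$, which has at most $4^r$ atoms. For each guess $z\in\{0,\gamma,\dots,1\}^{\mathcal U\times\mathcal X}$, use linear programming to look for probability vectors $\pi_I$ on $\mathcal X$, one for each atom $I$, such that
$$\Big|\sum_{I\subseteq U}\frac{|I|}N\pi_I(\sigma)-z_U(\sigma)\Big|\le\gamma\qquad\text{for all }U,\sigma .$$
If the program is feasible, draw each $y_i$ independently from the distribution of its atom. Every profile coordinate has variance at most $1/(4N)$. By Chebyshev's inequality and a union bound, $\|x(y)-z\|_\infty\le2\gamma$ with probability at least $3/4$. Repeat until this happens, and add $y$ to the list.

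Every true profile is within $\gamma$ of some guess, and the program for that guess is feasible. So the list has the required property. Its length is $2^{\mathrm{poly}(L)}$, and building it takes expected time $2^{\mathrm{poly}(L)}N$.

Let $y^{S,\lambda}$ minimize $\widehat G_\lambda(x(y))$ over the list, and let $g_{S,\lambda}$ be the minimum value. Then (6), (7) and Lemma 5.1 give (5). Finally, clip $g_{S,\lambda}$ to $[0,G_+N]$, which preserves both inequalities. ∎

> **Algorithm 1: Minimizing the t-SNE loss**
>
> 1. Split $[n]$ recursively until every piece has at most $LK$ points.
> 2. Apply Lemma 5.2 to every piece.
> 3. Choose $\hat\lambda\in\Lambda$ minimizing $\Psi(\lambda):=\frac1n\sum_{S\in\mathcal P}g_{S,\lambda}-1-\log\lambda$.
> 4. Glue the embeddings $y^{S,\hat\lambda}$ and return the result.

## 6 Obtaining density and separators from the perplexity

In this section, $p$ denotes Gaussian affinities of perplexity $K$ for a metric of doubling dimension at most $m$. Since $1\le K_i\le n-1$, we have $1\le K\le2n$.

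Large entropy alone does not prevent a row from having large entries. For Gaussian rows, however, large entries force large expansion.

**Lemma 6.1.** *For every $i$, we have $\max_jp_{ij}\le(2D_i)^{4/3}/K_i$. Consequently, if the mean expansion is at most $D$, then $p$ is $1/(9D^2)$-dense at scale $K$.*

*Proof.* The first claim is clear when $b_i=0$, so assume $b:=b_i>0$. Let $d_1$ be the distance from $i$ to its nearest neighbor. Define
$$e_j=d(i,j)^2-d_1^2,\qquad Z(b)=\sum_{j\in\mathcal N_i}e^{-be_j},\qquad V(x)=|\{j\in\mathcal N_i:e_j\le x\}|.$$
For $x\ge0$ and $t=(x+d_1^2)^{1/2}$, we have $V(x)=\min\{k,|B(i,t)|-1\}$ and $|B(i,t)|\ge2$. Since $(4x+d_1^2)^{1/2}\le2t$, it follows that $V(4x)\le2D_iV(x)$.

The identity $Z(b)=\int_0^\infty V(x/b)e^{-x}\,dx$ now gives $Z(b/4)\le2D_iZ(b)$. With $\bar e=\sum_jp_{ij}e_j$, Jensen's inequality yields
$$e^{3b\bar e/4}\le\sum_jp_{ij}e^{3be_j/4}=\frac{Z(b/4)}{Z(b)}\le2D_i .$$
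The first claim follows because $\max_jp_{ij}=1/Z(b)$ and $K_i=Z(b)e^{b\bar e}$.

Since $K_i\ge K/2$, we get $\sum_jp_{ij}^{3/2}\le(\max_jp_{ij})^{1/2}\le3D_iK^{-1/2}$. Averaging over $i$ proves the second claim. ∎

For separators, we cut along a sphere of random radius, as in [9], and find its center as in [10]. Sphere separators for Euclidean neighbor graphs go back to [17]. The additional work here is to control Gaussian tails and edges arriving from far away.

**Lemma 6.2.** *If the mean expansion is at most $D$, then $p$ is $(\alpha,\beta,\kappa)$-splittable at scale $K$, with*
$$\alpha=\frac1{2m+4},\qquad\beta=2^{-3m-1},\qquad\kappa=2^{m+5}D .$$

*Proof.* Let $|S|>K/\beta$.

*The procedure.* Pick $z\in S$ uniformly, and let $r>0$ be the least radius with $|B(z,r)\cap S|\ge\beta|S|$. Repeat until $|B(z,2r)\cap S|\le|S|/2$. Then pick $\rho\in[r,2r]$ uniformly and split off $B(z,\rho)\cap S$. Both parts have at least $\beta|S|$ points, and each trial takes time $O(|S|)$.

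To bound the number of trials, let $U\subseteq S$ have the least diameter $d_0$ among subsets of size at least $\beta|S|$. Note that $d_0>0$, because $\beta|S|>1$. If $z\in U$, then $r\le d_0$. In that case $B(z,2r)\cap S$ splits into at most $8^m$ sets of diameter at most $d_0/2$, each with fewer than $\beta|S|$ points. So a trial succeeds with probability at least $\beta$.

*Long pairs.* Put $v=|S|/K>16$ and $J=K\sqrt v$, so that $1\le J\le n-1$. For $i\in S$, let $t_i$ be the least radius at which $B(i,t_i)$ contains at least $J$ points other than $i$. Every ball about $i$ of smaller radius has at most $2J$ points.

Call an ordered pair $(i,j)$ *long* if $d(i,j)\ge2t_i$, and *short* otherwise. Suppose that $(i,j)$ is long and $p_{ij}>0$. Then $B(i,t_i)\setminus\{i\}\subseteq\mathcal N_i$. Write
$$f(t)=\frac{e^{-b_it^2}}{\sum_{l\in\mathcal N_i}e^{-b_id(i,l)^2}}.$$
We have $f(t_i)\le1/J$ and $f(0)\ge\max_lp_{il}\ge1/K_i\ge1/K$. Hence
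$$p_{ij}\le f(2t_i)=\frac{f(t_i)^4}{f(0)^3}\le\frac{K^3}{J^4}=\frac1{v|S|}.$$
So the long pairs in $S$ have total weight at most $|S|/v$.

*Short pairs.* Condition on the accepted $z$ and $r$, and set $\theta=16\,v^{-1/(2m+2)}$. We divide the points $i\in S$ into three classes and bound the cut weight of the short pairs $(i,j)$ in each.

1. Suppose $t_i\le\theta r$. A short pair $(i,j)$ is cut with probability at most $d(i,j)/r\le2\theta$. This class contributes at most $2\theta|S|$ in expectation.

2. Suppose $t_i>\theta r$ and $d(i,z)\le4r$. These points split into at most $(16/\theta)^m$ sets of diameter at most $\theta r$, each of size at most $2J$. Each row has weight $1$, so this class contributes at most $2J(16/\theta)^m=2|S|v^{-1/(2m+2)}$.

3. Suppose $t_i>\theta r$ and $\ell:=d(i,z)>4r$. If a short pair $(i,j)$ is cut, then $j\in B(z,2r)$, so $2t_i>\ell-2r>\ell/2$. Thus $|B(i,\ell/4)|\le2J$. On the other hand, $B(i,2\ell)$ contains $B(z,r)$, which has at least $\beta|S|$ points. It follows that $D_i^3\ge\beta\sqrt v/2$. At most $2^{m+1}v^{-1/6}\sum_{i\in S}D_i$ points satisfy this inequality, and each contributes at most $1$.

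Adding these bounds and using $D_i\ge1$ gives
$$\mathbb E\,\mathrm{cut}(S)\le(35+2^{m+1})\,v^{-\alpha}\sum_{i\in S}D_i .$$
We may therefore take $\kappa_i=2^{m+5}D_i$. ∎

## 7 Putting it all together

*Proof of Theorem 3.3.* Run Algorithm 1 and let $y$ be its output. Call a leaf *failed* if (5) is false for some $\lambda\in\Lambda$, and let
$$Y=\frac{G_+}n\sum_{S\text{ failed}}|S|.$$
By Lemma 5.2, $\mathbb EY\le\epsilon$. For a failed leaf, both inequalities in (5) hold after adding $G_+|S|$ to their right sides. Therefore
$$\begin{aligned}
F(y)&\le\frac1n\sum_SG_{S,\hat\lambda}(y^{S,\hat\lambda})-1-\log\hat\lambda+X&&\text{by (1) and Lemma 4.2}\\
&\le\Psi(\hat\lambda)+2\epsilon+X+Y&&\text{by (4) and (5)}\\
&\le\Psi(\lambda^*)+2\epsilon+X+Y&&\text{by the choice of }\hat\lambda\\
&\le\frac1n\sum_SG^*_{S,\lambda^*}-1-\log\lambda^*+8\epsilon+X+2Y&&\text{by (5)}\\
&\le F^*+11\epsilon+X+2Y&&\text{by Lemma 4.3.}
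\end{aligned}$$
Taking expectations gives $\mathbb E\,\mathcal L(y)\le\mathrm{OPT}+15\epsilon$.

The tree has depth $O(\beta^{-1}\log n)$, and each level takes expected time $O(n/\beta)$. The remaining steps take expected time $2^{\mathrm{poly}(L)}n$. ∎

*Proof of Theorem 2.5.* Apply Theorem 3.3 with accuracy $\epsilon/15$ and the parameters from Lemmas 6.1 and 6.2. These give $\Gamma=2^{O(m)}D^3/\epsilon$ and $1/\alpha=O(m)$. ∎

## 8 Extensions

### 8.1 Arbitrary point sets in Euclidean space

Mean expansion was used to prove density and to bound the third class in Lemma 6.2. In Euclidean space, the classical cone argument for nearest neighbors [14, Chapter 5] bounds that class directly.

*Proof of Theorem 2.6.* Let $x_1,\dots,x_n$ be the data, and let $m'=O(m)$ bound the doubling dimension of $\mathbb R^m$. Use the procedure of Lemma 6.2 with $K=k$ and $\beta=2^{-3m'-1}$. Put $v=|S|/k$ and $\theta=16\,v^{-1/(m'+1)}$.

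Let $t_i$ now be the distance from $i$ to the farthest point of $\mathcal N_i$. Every pair with $p_{ij}>0$ has $d(i,j)\le t_i$. At most $k$ points, including $i$, are at distance less than $t_i$ from $i$. Define the three classes as before. The same arguments show that the first two contribute at most
$$\theta|S|+k(16/\theta)^{m'}=17|S|v^{-1/(m'+1)}.$$

Consider the points $i$ of the third class that have a cut pair with $p_{ij}>0$. Each satisfies $\ell_i:=|x_i-x_z|>4r$ and $t_i\ge\ell_i-2r$. Partition the unit sphere into at most $4^{m'}$ sets of diameter at most $1/2$, and group these points by the direction of $x_i-x_z$. If $i$ is farthest from $z$ in its group, then every $j$ in the group satisfies
$$|x_i-x_j|\le(\ell_i-\ell_j)+\ell_j/2<\ell_i-2r\le t_i .$$
So each group has at most $k$ points, and the class contributes at most $4^{m'}|S|/v$.

Thus $p$ is splittable with $\alpha=1/(m'+1)$ and $\kappa_i=17+4^{m'}$. Theorem 3.3, with accuracy $\epsilon/15$, completes the proof. ∎

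### 8.2 Dense affinities in any dimension

*Proof of Theorem 2.7.* Take $K=n$, $\alpha=\beta=1/2$ and $\kappa=1$. No subset has more than $K/\beta$ points, so Definition 3.2 holds vacuously. Theorem 3.3, with accuracy $\epsilon/15$, applies with $\Gamma=O(1/\Delta\epsilon)$. The tree is a single leaf, so the $n\log n$ term does not arise. ∎
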